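# Sharp Bounds for the Condition of Congruences That Diagonalize a Symmetric Pair

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $A$ and $B$ be real symmetric of order $n$, with $B$ positive semidefinite. We ask how well conditioned a congruence to diagonal form can be if $A$ may be changed by a symmetric matrix of norm at most $\delta\|A\|$, $0<\delta\le1$, while $B$ is left as it is. The condition number can always be made $O(\delta^{-1}n\log 2n)$. For positive definite $B$ it can be made $O(L/\delta)$, where $L=\log_2(1+\delta\sqrt{\operatorname{cond}B})$, independently of $n$. Explicit pairs show that both bounds are sharp up to absolute constants, the first for $n\ge34$ and $\delta\le10^{-3}n^{-2}$, the second for $\delta\log_2(2+L)\le1/4000$. For every $\alpha<1$ there are also a fixed $\delta>0$ and pairs of arbitrarily large order, with uniformly well-conditioned eigenvalues, that require a condition number at least a constant times $n^\alpha$.

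## 1. INTRODUCTION

The symmetric eigenvalue problem

$$Ax=\lambda Bx \tag{1.1}$$

with positive semidefinite $B$ is solved once a nonsingular $M$ is known for which $M^TAM$ and $M^TBM$ are diagonal. We then say that $M$ *diagonalizes* $(A,B)$. The effect of this transformation on errors is governed by $\operatorname{cond}M=\|M\|\|M^{-1}\|$. All norms are Euclidean or spectral.

If $B$ is positive definite and $\operatorname{cond}B=\kappa$, the Cholesky reduction yields $\operatorname{cond}M=\sqrt\kappa$. Scaling can improve this for particular pairs [13], but the order $\sqrt\kappa$ is necessary already for $n=2$. If $B$ is singular, $M$ need not exist, and Bunse-Gerstner [4, Theorem 2.1] determined exactly when it does.

One remedy is to change $B$. Fix and Heiberger [8] discard its small eigenvalues. One may instead add $\delta\|B\|I$, which gives $\operatorname{cond}M\le(1+1/\delta)^{1/2}$. Either way, the information in the small eigenvalues of $B$ is lost.

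The MDR algorithm of [4] avoids such changes. It keeps $B$ diagonal by means of plane transformations, each with the least condition number possible for its elimination. In exact arithmetic it ends with a matrix $M$ that diagonalizes $(A+E,B)$, where $E$ accounts for the neglected subdiagonal elements. The optimality of the factors leaves open how well conditioned their product can be.

This paper determines the limits for all methods of that kind. For $0<\delta\le1$ let

$$\chi_\delta(A,B)=\inf\{\operatorname{cond}M:\ M\text{ diagonalizes }(A+E,B),\ E=E^T,\ \|E\|\le\delta\|A\|\},$$

with $M$ and $E$ real. Let $K(\delta,\kappa)$ be the supremum of $\chi_\delta$ over pairs of all orders with $B$ positive definite and $\operatorname{cond}B\le\kappa$. Let $K_n(\delta)$ be the supremum over pairs of order $n$ with $B$ positive semidefinite. With $L=\log_2(1+\delta\sqrt\kappa)$, we prove

$$\frac{L}{1500\,\delta}\le K(\delta,\kappa)\le\frac{130\,L}{\delta}, \tag{1.2}$$

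$$\frac{n\ln n}{120\,\delta}\le K_n(\delta)\le\frac{96\,n(1+\ln n)}{\delta}. \tag{1.3}$$

The upper bounds hold without further restriction. They are existence statements, and no efficient computation of $E$ is claimed. The lower bound in (1.2) requires $\delta\log_2(2+L)\le1/4000$, which for $\delta=10^{-10}$ admits every $\kappa\le2^{2^{10^6}}$. The lower bound in (1.3) requires $n\ge34$ and $\delta\le10^{-3}n^{-2}$.

Thus a backward error in $A$ alone reduces the dependence on $\kappa$ from a square root to a logarithm. The dependence does not disappear when $\delta$ is held fixed: for each $\alpha\in(0,1)$ there are $\delta,c>0$ such that

$$K(\delta,\kappa)\ge c\,(\log_2\kappa)^\alpha\qquad\text{for all }\kappa\ge256. \tag{1.4}$$

The closest earlier work concerns a single nonsymmetric matrix. Settling a conjecture of Davies [6], Banks, Kulkarni, Mukherjee and Srivastava [3] showed that a complex perturbation of relative size $\delta$ can bring the eigenvector condition number down to $4n^{3/2}(1+1/\delta)$. Demmel, Dumitriu and Schneider [7] regularize general pencils by perturbing both matrices at random. Wang and Jiang [15] characterize the limits of simultaneously diagonalizable symmetric pairs. These results give no bound for a symmetric perturbation of $A$ with $B$ fixed. Davidson, Herrero and Salinas [5] asked whether, for a single matrix, a bound depending only on $\delta$ exists. By (1.4), the analogous question for (1.1) with $B$ fixed has a negative answer.

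Section 2 expresses the best condition number through the resolvent. Section 3 proves the upper bounds, with $E$ chosen as the solution of an extremal problem. Section 4 constructs a pair with geometrically spaced eigenvalues. Section 5 proves the lower bounds in (1.2) and (1.3), and Section 6 proves (1.4).

## 2. DIAGONALIZING CONGRUENCES

Let $\hat A$ be symmetric and $B$ positive definite. Choose $X=[x_1,\dots,x_n]$ with

$$X^TBX=I,\qquad X^T\hat AX=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n).$$

Then $XX^T=B^{-1}$ and $\hat AX=BX\Lambda$. The resolvent satisfies

$$G(z)=(\hat A-zB)^{-1}=\sum_k\frac{x_kx_k^T}{\lambda_k-z},\qquad \operatorname{Im}G(it)=\sum_k\frac{t\,x_kx_k^T}{\lambda_k^2+t^2}\quad(t>0). \tag{2.1}$$

For nonsingular $\hat A$ define

$$W=\sum_k\frac{x_kx_k^T}{|\lambda_k|}=\frac2\pi\int_0^\infty\operatorname{Im}G(it)\,\frac{dt}t. \tag{2.2}$$

This is a form of the usual integral for the matrix sign function. It shows that $W$ does not depend on the choice of $X$. In later sections this notation always refers to the perturbed matrix $\hat A=A+E$. Inequalities between symmetric matrices are meant in the sense of quadratic forms.

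**LEMMA 2.1.** *Let $\hat A$ be nonsingular and $B$ positive definite.*

(1) *Every $M$ that diagonalizes $(\hat A,B)$ has $\operatorname{cond}M\ge\|W\|/\|\hat A^{-1}\|$.*

(2) *Some such $M$ has $\operatorname{cond}M\le\|W\|\|\hat A\|$.*

(3) *For real $v$, the total variation of $t\mapsto v^TG(it)v$ on $(0,\infty)$ is at most $\frac\pi2v^TWv$.*

*Proof.* A diagonalizing $M$ is a column scaling of some admissible $X$. Hence $W\hat A=X\operatorname{sgn}(\Lambda)X^{-1}=M\operatorname{sgn}(\Lambda)M^{-1}$, which gives (1).

For $M=X|\Lambda|^{-1/2}$ we have $MM^T=W$ and $M^{-1}=\operatorname{sgn}(\Lambda)M^T\hat A$, which gives (2).

The curve $t\mapsto(\lambda-it)^{-1}$, $t>0$, has length $\pi/(2|\lambda|)$. So (3) follows from (2.1). ∎

**EXAMPLE 2.2.** Let $\delta\le\frac12$, $\delta\le\tau\le1$, and

$$A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}\tau^2&0\\0&1\end{bmatrix}.$$

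If $\|E\|\le\delta$, then $\|\Lambda\|=\|B^{-1/2}\hat AB^{-1/2}\|\le1/\tau+\delta/\tau^2\le2/\tau$. On the other hand, $M\Lambda M^{-1}=B^{-1}\hat A$ has an entry of size at least $(1-\delta)/\tau^2$. Therefore $\chi_\delta(A,B)\ge1/(4\tau)$.

**REMARK 2.3.** Allowing small *relative* errors in a positive definite $B$ would change only constants. Suppose $\delta\le\frac13$ and $(1-\delta)B\le B'\le(1+\delta)B$. Put

$$S=B^{-1/2}(B^{1/2}B'B^{1/2})^{1/2}B^{-1/2}.$$

Then $B'=SBS$, and the monotonicity of the matrix square root gives $\sqrt{1-\delta}\,I\le S\le\sqrt{1+\delta}\,I$.

If $M$ diagonalizes $(A+E,B')$ with $\|E\|\le\delta\|A\|$, then $SM$ diagonalizes $(S^{-1}(A+E)S^{-1},B)$. The first matrix of this pair is within $2\delta\|A\|/(1-\delta)\le3\delta\|A\|$ of $A$. Hence $\operatorname{cond}M\ge\chi_{3\delta}(A,B)/\sqrt2$.

Note also that $\chi_\delta$ is invariant under orthogonal congruence and under positive scaling of either matrix. In all our examples $B$ may therefore be taken diagonal, as in the MDR iteration.

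## 3. UPPER BOUNDS

We need one perturbation that controls several resolvents in all directions at once. It is found by maximizing a product of determinants against a weight. The idea is borrowed from weighted Fekete points in potential theory [12]. Determinants are affine along rank-one directions, and for this reason the order $n$ does not enter the following estimates.

**LEMMA 3.1.** *Let $\eta=\delta/4$ and let $N$ be a positive integer. Let $F\ge0$ be a continuous function on the real symmetric matrices of order $n$, not identically zero, such that*

(a) *$F(E)\le C|\det(E+i\eta I)|^N$ for some constant $C$;*

(b) *whenever $F(E)>0$ and $v$ is a real unit vector, there are complex numbers $g_j=g_j(E,v)$ with*

$$F(E+svv^T)\ge F(E)\prod_{j=1}^N|1+sg_j|\qquad\text{for all real }s.$$

*Then there is an $E$ with $\|E\|\le\delta$ and $F(E)>0$ such that, for every real unit vector $v$,*

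$$\sum_{j=1}^N|\operatorname{Im}g_j|\le\frac{8N}\delta,\qquad \sum_{j=1}^N|g_j|\le\frac{24N(1+\ln N)}\delta. \tag{3.1}$$

*Proof.* By (a), the function $F(E)|\det(E+i\eta I)|^{-2N}$ tends to zero as $\|E\|\to\infty$. Let $E$ be a point at which it takes its maximum. Then $F(E)>0$.

Fix $v$ and put $h=v^T(E+i\eta I)^{-1}v$, so that $\operatorname{Im}h<0$ and $|h|\le1/\eta$. Conjugating some of the $g_j$ affects neither (b) nor (3.1), so we may assume $\operatorname{Im}g_j\le0$. For $f(s)=\prod_j(1+sg_j)$, maximality and (b) give

$$|f(s)|\le|1+sh|^{2N}\qquad\text{for all real }s. \tag{3.2}$$

The rational function $f(s)(1+sh)^{-2N}$ has no pole in the closed upper half plane and vanishes at infinity. By the maximum principle, (3.2) holds also at $s=iy$ with $y>0$. Thus

$$\prod_j\bigl(1+2y|\operatorname{Im}g_j|+y^2|g_j|^2\bigr)\le(1+y/\eta)^{4N}\le e^{16Ny/\delta}. \tag{3.3}$$

Comparing derivatives at $y=0$ gives the first inequality of (3.1).

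Now order the $g_j$ by decreasing modulus. If $g_k\ne0$, take $y=1/|g_k|$. The left side of (3.3) is then at least $2^k$, so $|g_k|\le24N/(k\delta)$. Summing over $k$ gives the second inequality.

It remains to bound $E$. Suppose $Ev=\eta xv$ with $|x|>1$, and put $P(u)=f(\eta(u-x))$. This polynomial has degree at most $N$, and $P(x)=1$. By (3.2),

$$|P(u)|\le\Bigl(\frac{1+u^2}{1+x^2}\Bigr)^N\le\Bigl(\frac2{1+x^2}\Bigr)^N\qquad(-1\le u\le1).$$

Chebyshev's inequality states that $|P(x)|\le(2|x|)^N\max_{[-1,1]}|P|$ for such a polynomial and real $|x|\ge1$. Hence $1+x^2\le4|x|$, so $|x|<4$. It follows that $\|E\|\le4\eta=\delta$. ∎

In both applications, (a) follows from the singular value inequality $\sigma_k(Z+E)\le\|Z\|+\sigma_k(E)$. The constant $C$ may depend on $n$, $A$, $B$ and $\delta$.

**THEOREM 3.2.** *If $B$ is positive definite, $\operatorname{cond}B\le\kappa$ and $0<\delta\le1$, then*

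$$\chi_\delta(A,B)\le130\,\delta^{-1}\log_2(1+\delta\sqrt\kappa).$$

*Proof.* The case $A=0$ is trivial, so assume $\|A\|=\|B\|=1$. Put $x=\delta\sqrt\kappa$ and $L=\log_2(1+x)$. If $x\le1$, then $x\le L$, and the Cholesky reduction gives $\chi_\delta\le\sqrt\kappa\le L/\delta$.

Let $x>1$. Define

$$N=1+\lceil\log_2x^2\rceil,\qquad t_j=2^{j-1}/\delta\quad(j=1,\dots,N).$$

Then $t_N\ge\delta\kappa$. Also $N\le\log_2(4x^2)\le3L$, because $4x^2\le(1+x)^3$.

Apply Lemma 3.1 to

$$F(E)=\prod_{j=1}^N|\det(A+E-it_jB)|.$$

Condition (b) holds with equality for $g_j=v^TG(it_j)v$. We obtain an $E$ with $\|E\|\le\delta$ and

$$\sum_j\operatorname{Im}G(it_j)\le\frac{8N}\delta I. \tag{3.4}$$

Let $\mu_k$ be the point of $[t_1,t_N]$ nearest to $|\lambda_k|$. Then

$$\frac1{\mu_k}\le\frac1{t_N}+\frac52\sum_j\frac{t_j}{\lambda_k^2+t_j^2},\qquad \mu_k\le t_1+\frac{\lambda_k^2}{\mu_k}. \tag{3.5}$$

For the first inequality use the term $j=1$ if $|\lambda_k|\le t_1$, the term $1/t_N$ if $|\lambda_k|\ge t_N$, and otherwise a term with $t_j\le|\lambda_k|\le2t_j$. The second holds because $\mu_k=t_1$ or $\mu_k\le|\lambda_k|$.

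Take $M=X\operatorname{diag}(\mu_k^{-1/2})$. By (2.1), (3.4) and (3.5),

$$MM^T\le\frac{B^{-1}}{t_N}+\frac{20N}\delta I\le\frac{21N}\delta I.$$

Since $X^{-T}=BX$, $\hat Ax_k=\lambda_kBx_k$ and $\|\hat A\|\le2$, we also have

$$M^{-T}M^{-1}=\sum_k\mu_kBx_kx_k^TB\le t_1B+\hat AMM^T\hat A\le\frac{85N}\delta I.$$

Therefore $\operatorname{cond}M\le43N/\delta\le130L/\delta$. ∎

The next theorem is a quantitative counterpart of [4, Theorem 2.1]. It needs no rank condition.

**THEOREM 3.3.** *If $B$ is positive semidefinite of order $n$ and $0<\delta\le1$, then*

$$\chi_\delta(A,B)\le96\,\delta^{-1}n(1+\ln n).$$

*Proof.* Assume $\|A\|=1$, and first let $B$ be positive definite. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $B^{-1/2}(A+E)B^{-1/2}$. Put $N=n$ and

$$F(E)=\prod_{k=1}^n(\sigma_1\cdots\sigma_k).$$

Suppose $F(E)>0$, and order the eigenvalues so that $|\lambda_1|\ge\dots\ge|\lambda_n|>0$. The singular values belonging to $E+svv^T$ are those of $\Lambda+sww^T$, where $w=X^Tv$. The product of the $k$ largest is at least the modulus of the leading minor of order $k$. That minor equals

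$$\lambda_1\cdots\lambda_k(1+sg_k),\qquad g_k=\sum_{j\le k}\frac{w_j^2}{\lambda_j}.$$

This proves (b). For the $E$ given by Lemma 3.1 and every unit $v$ we find, with $g_0=0$,

$$v^TWv=\sum_k|g_k-g_{k-1}|\le2\sum_k|g_k|\le48\,\delta^{-1}n(1+\ln n).$$

Lemma 2.1(2) gives the assertion.

If $B$ is singular, apply this result to $B+I/r$ for $r=1,2,\dots$, and normalize the resulting matrices by $\|M_r\|=1$. The sequences $E_r$, $M_r$ and $M_r^{-1}$ are bounded. A convergent subsequence yields the required $E$ and $M$. ∎

## 4. A GRADED PAIR

The eigenvectors of the following pair form a conditional basis produced by a power weight. Such bases go back to Babenko [1]. Their use in finite dimensions, and their combination with geometrically spaced eigenvalues, are known from [2, 10, 11, 14]. What has to be shown here is that the ill conditioning survives every small perturbation of $A$. We use a Haar version, for which the estimates are elementary.

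Let $m=2^p$ with $p\ge1$. The *dyadic intervals* are $J_0=\{1,\dots,m\}$ and the sets obtained from it by repeated halving. Let $u_J\in\mathbb R^m$ be the indicator vector of $J$, normalized to length one. If $J$ has halves $J'$ and $J''$, put $h_J=(u_{J'}-u_{J''})/\sqrt2$. The $h_J$ and $h_0=u_{J_0}$ form the orthonormal Haar basis. Write $\ell(h)$ for the length of the support of a Haar vector $h$.

Fix $0<\beta\le1$. Define a positive definite matrix $Y$ and a number $\gamma$ by

$$Yh=\ell(h)^{\beta/2}h\quad\text{for all Haar vectors }h,\qquad \gamma=\sum_{l=0}^p2^{-(1-\beta)l/2}.$$

Then $\|Y^{-1}\|\le1$ and $\|Y\|^2\le m$. For $\beta=1$ we have $\gamma=p+1$. For $\beta<1$, $\gamma$ is bounded independently of $m$.

For $0\le k\le m$ let $P_k$ be the orthogonal projector onto the coordinates $k+1,\dots,m$.

**LEMMA 4.1.** *For every dyadic interval $J$ and every $k$,*

$$|J|^\beta\le\|Yu_J\|^2\le\gamma|J|^\beta,\qquad \gamma^{-1}|J|^{-\beta}\le\|Y^{-1}u_J\|^2\le|J|^{-\beta}, \tag{4.1}$$

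$$\|YP_kY^{-1}\|\le2\gamma. \tag{4.2}$$

*Proof.* The vector $u_J$ is a combination of $h_0$ and the $h_H$ with $H\supsetneq J$. Its squared coefficients are $|J|/\ell(h)$. Hence

$$\|Yu_J\|^2=|J|^\beta\sum_h\bigl(|J|/\ell(h)\bigr)^{1-\beta}\le\gamma|J|^\beta,$$

where the sum runs over these vectors. The other parts of (4.1) follow from $\ell(h)\ge|J|$ and $\|Yu_J\|\|Y^{-1}u_J\|\ge1$.

Let $\mathcal S_k$ be the set of Haar vectors whose support contains both $k$ and $k+1$. Apart from $h_0$, it has at most one member of each length. Every other Haar vector is an eigenvector of $P_k$. It therefore suffices to bound $YP_kY^{-1}$ on the span of $\mathcal S_k$.

If $h,h'\in\mathcal S_k$ have lengths in the ratio $2^l$ with $l\ge0$, then $|h^TP_kh'|\le2^{-l/2}$. Consequently

$$|h^TYP_kY^{-1}h'|\le2^{-(1-\beta)l/2}.$$

The absolute row and column sums of this matrix are at most $2\gamma$, which proves (4.2). ∎

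With $\Theta=\operatorname{diag}(4^{-1},\dots,4^{-m})$ define

$$A_0=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad B_0=\begin{bmatrix}Y^{-1}\Theta Y^{-1}&0\\0&Y\Theta Y\end{bmatrix},\qquad v_0=\begin{bmatrix}h_0\\0\end{bmatrix}. \tag{4.3}$$

The spectrum of $B_0$ lies in $[4^{-m}/m,\,m]$. Congruence with $\operatorname{diag}(Y,Y^{-1})$ leaves $A_0$ unchanged and takes $B_0$ to $\operatorname{diag}(\Theta,\Theta)$. So the pair has the eigenvalues $\pm4^j$, $j=1,\dots,m$, and

$$G_0(z)=(A_0-zB_0)^{-1}=\begin{bmatrix}Y\Psi Y&Y\Phi Y^{-1}\\Y^{-1}\Phi Y&Y^{-1}\Psi Y^{-1}\end{bmatrix}. \tag{4.4}$$

Here $\Phi$ and $\Psi$ are diagonal, with entries

$$\varphi_j=\frac1{1-16^{-j}z^2},\qquad \psi_j=\frac{4^{-j}z}{1-16^{-j}z^2}.$$

**LEMMA 4.2.**

(1) *If $z=it$ with $t>0$, or if $|z|=2\cdot4^l$ with an integer $l$, then $\|G_0(z)\|\le7\gamma$.*

(2) *If $\beta=1$ and $2\le t\le2\cdot4^m$, then $\|G_0(it)v_0\|^2\le16\gamma$, and $v_0^TG_0(it)v_0=i\sigma$ with $\frac25\le\sigma\le\frac{20}9$.*

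*Proof.* Put $r_j=4^{-j}|z|$, and let $k$ be the number of indices $j$ with $r_j\ge1$. For the points in (1),

$$|1-16^{-j}z^2|\ge\tfrac34\max(1,r_j^2).$$

Hence $|\psi_j|$ and $|(\Phi-P_k)_{jj}|$ are at most $\frac43\min(r_j,1/r_j)$. Summing two geometric series gives

$$\sum_j\min(r_j,1/r_j)\le\tfrac43\max_{1/4\le r\le1}\Bigl(r+\frac1{4r}\Bigr)=\tfrac53.$$

Therefore

$$\sum_j|\psi_j|\le\tfrac{20}9,\qquad \sum_j|(\Phi-P_k)_{jj}|\le\tfrac{20}9. \tag{4.5}$$

By (4.1), $\|Ye_j\|^2\le\gamma$ for every coordinate vector $e_j$. The diagonal blocks of (4.4) thus have norm at most $\frac{20}9\gamma$. By (4.2), the other two blocks have norm at most $(2+\frac{20}9)\gamma$. This proves (1).

For $\beta=1$, $Yh_0$ is the vector $e$ of all ones. So $v_0^TG_0(it)v_0=\sum_j\psi_j=i\sigma$, where

$$\sigma=\sum_j\frac{r_j}{1+r_j^2}\le\tfrac{20}9.$$

Some $r_j$ lies in $[\frac12,2]$, which gives $\sigma\ge\frac25$.

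The two blocks of $G_0(it)v_0$ are $Y\Psi e$ and $Y^{-1}\Phi e$. Among the Haar vectors, only $h_0$ and the members of $\mathcal S_k$ can have a nonzero inner product with $P_ke$. There are at most $p+1=\gamma$ of them, and each satisfies $(h^TP_ke)^2\le\ell(h)$. Hence $\|Y^{-1}P_ke\|^2\le\gamma$. With (4.5) we obtain

$$\|G_0(it)v_0\|^2\le\bigl(\tfrac{20}9\bigr)^2\gamma+\bigl(\tfrac{29}9\bigr)^2\gamma\le16\gamma.\qquad∎$$

## 5. LOWER BOUNDS

Both lower bounds come from coupling the pair of Example 2.2 weakly to a larger pair. Let

$$A=\begin{bmatrix}0&1&a^T\\1&0&0\\a&0&A_1\end{bmatrix},\qquad B=\operatorname{diag}(b_1,b_2,B_1). \tag{5.1}$$

Here $A_1$ is symmetric and orthogonal, $B$ is positive definite, and $\|a\|\le\frac1{10}$.

In this section $\varepsilon=2\delta\le\frac1{10}$. Since $\|A\|\le2$, every perturbation admitted in $\chi_\delta(A,B)$ has $\|E\|\le\varepsilon$. The matrix $A+E$ is then within $\frac15$ of an orthogonal matrix. By Lemma 2.1(1), every $M$ that diagonalizes $(A+E,B)$ satisfies

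$$\operatorname{cond}M\ge\tfrac45\,e_1^TWe_1. \tag{5.2}$$

We estimate the right side through $g(t)=e_1^TG(it)e_1$. The next lemma shows that the main effect of $E$ is to shift $1/g$ by the real number $E_{11}$.

**LEMMA 5.1.** *For $t>0$ put*

$$G_1=(A_1-itB_1)^{-1},\qquad R=\operatorname{diag}\Bigl(\frac i{tb_2},G_1\Bigr),\qquad w=\begin{bmatrix}1\\a\end{bmatrix},\qquad \nu=\|Rw\|.$$

*If $\varepsilon\|R\|\le\frac12$ and $\|E\|\le\varepsilon$, then*

$$\Bigl|\frac1{g(t)}-E_{11}+a^TG_1a\Bigr|\le tb_1+\frac1{tb_2}+2\varepsilon\bigl(\nu^2+2\nu+\varepsilon\|R\|\bigr).$$

*Proof.* Partition $E=\begin{bmatrix}E_{11}&f^T\\f&E'\end{bmatrix}$, and let

$$\hat R=(R^{-1}+E')^{-1}=(I+RE')^{-1}R.$$

Then $\|\hat R\|\le2\|R\|$ and $\|\hat Rw\|\le2\nu$. The Schur complement formula gives

$$1/g(t)=E_{11}-itb_1-(w+f)^T\hat R(w+f).$$

Both $R$ and $\hat R$ are complex symmetric, and $\hat R=R-RE'\hat R$. Hence

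$$(w+f)^T\hat R(w+f)=w^TRw-(Rw)^TE'\hat Rw+2f^T\hat Rw+f^T\hat Rf.$$

The first term is $i/(tb_2)+a^TG_1a$. The other three have moduli at most $2\varepsilon\nu^2$, $4\varepsilon\nu$ and $2\varepsilon^2\|R\|$. ∎

### Dependence on the Condition of $B$

We make $a^TG_1a$ purely imaginary and of order $\varepsilon$ over a long range of $t$. A real shift cannot cancel it.

**THEOREM 5.2.** *Let $m=2^p$, $p\ge1$, and $\delta\le1/(4000(p+1))$. There is a pair of order $2m+2$ with $B$ positive definite such that*

$$\operatorname{cond}B\le\frac{16^m}{\delta^2},\qquad \chi_\delta(A,B)\ge\frac m{300\,\delta}.$$

*Proof.* In (5.1) take for $(A_1,B_1)$ the pair (4.3) with $\beta=1$, and put

$$a=\sqrt{30\varepsilon}\,v_0,\qquad b_1=\tfrac12\varepsilon4^{-m},\qquad b_2=1/\varepsilon.$$

We have $\varepsilon\gamma\le1/2000$ and $\gamma\ge2$, so $\|a\|\le\frac1{10}$. The spectrum of $B$ lies in $[\varepsilon4^{-m}/(2m),\,m/\varepsilon]$. Since $m^2\le4^m$, this gives the bound on $\operatorname{cond}B$.

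Let $2\le t\le2\cdot4^m$. Then $tb_1\le\varepsilon$ and $1/(tb_2)\le\varepsilon/2$. By Lemma 4.2,

$$\varepsilon\|R\|\le\tfrac7{2000},\qquad \nu^2\le\tfrac14\varepsilon^2+480\varepsilon\gamma\le\tfrac14,$$

and $a^TG_1a=i\rho$ with $12\varepsilon\le\rho\le\frac{200}3\varepsilon$. Lemma 5.1 and $|E_{11}|\le\varepsilon$ now give

$$|1/g(t)+i\rho|\le6\varepsilon\le\rho/2.$$

The map $z\mapsto1/z$ takes the disc $|z+i\rho|\le\rho/2$ to the disc with diameter $[2i/(3\rho),\,2i/\rho]$. Therefore

$$\operatorname{Im}g(t)\ge\frac2{3\rho}\ge\frac1{100\varepsilon}.$$

Since $\operatorname{Im}g(t)\ge0$ for all other $t>0$, (2.2) and (5.2) yield

$$\operatorname{cond}M\ge\frac45\cdot\frac2\pi\cdot\frac{m\ln4}{100\varepsilon}\ge\frac m{300\,\delta}.\qquad∎$$

**COROLLARY 5.3.** *Let $\kappa\ge1$ and $L=\log_2(1+\delta\sqrt\kappa)$. If $\delta\log_2(2+L)\le1/4000$, then $K(\delta,\kappa)\ge L/(1500\,\delta)$.*

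*Proof.* Put $x=\delta\sqrt\kappa$. If $x<16$, then $L\le5\min(1,x)$. Example 2.2 with $\tau=\max(\delta,\kappa^{-1/2})$ gives

$$K(\delta,\kappa)\ge\frac{\min(1,x)}{4\delta}\ge\frac L{20\,\delta}.$$

If $x\ge16$, let $m=2^p$ be the largest power of two with $4^m\le x$. Then $p\ge1$, $2m\le L\le5m$ and $16^m/\delta^2\le\kappa$. In particular $p+1\le\log_2L$, so Theorem 5.2 applies and gives the assertion. ∎

### Dependence on the Order

Here we make $a^TG_1a$ visit an equally spaced grid of real values, moving far away between visits. Whatever $E_{11}$ is, it lies near part of the grid, and a harmonic sum results.

**THEOREM 5.4.** *Let $n\ge34$ and $\delta\le10^{-3}n^{-2}$. There is a pair of order $n$ with $B$ positive definite and diagonal such that*

$$\chi_\delta(A,B)\ge\frac{n\ln n}{120\,\delta}.$$

*Proof.* Let $m=\lfloor n/2\rfloor-1$. Then $m\ge16$ and $\varepsilon\le1/(2000m^2)$. Define

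$$y_0=0,\qquad y_{2l-1}=\Bigl(\frac{4l}m-1\Bigr)\varepsilon,\qquad y_{2l}=-20\varepsilon\qquad(l=1,\dots,m).$$

If $n$ is odd, also put $y_{2m+1}=y_{2m}$. For $j=1,\dots,n-2$ choose $a_j\ge0$ and $d_j=\pm1$ with $d_ja_j^2=y_j-y_{j-1}$. Then $\|a\|^2\le46m\varepsilon\le0.023/m$.

In (5.1) take

$$A_1=\operatorname{diag}(d_j),\qquad B_1=\operatorname{diag}(q^{2j}),\qquad b_1=1,\qquad b_2=q^{2n},$$

and consider the points $t_k=q^{-2k-1}$, $k=1,\dots,2m$. At $t=t_k$ we have $\|G_1\|\le1$, and as $q\to\infty$,

$$t_kb_1\to0,\qquad \frac1{t_kb_2}\to0,\qquad a^TG_1a=\sum_j\frac{a_j^2}{d_j-it_kq^{2j}}\to y_k.$$

For large $q$, therefore, $\|R\|\le1$ and $\nu\le0.16/\sqrt m$, so that $2(\nu^2+2\nu+\varepsilon\|R\|)\le0.7/\sqrt m$. By Lemma 5.1 we can fix $q$, independently of $E$, such that

$$\Bigl|\frac1{g(t_k)}-(E_{11}-y_k)\Bigr|\le\frac\varepsilon{\sqrt m}\qquad(k=1,\dots,2m). \tag{5.3}$$

For even $k$ this gives $|g(t_k)|\le1/(18\varepsilon)$.

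Since $|E_{11}|\le\varepsilon$, at least $\lceil m/2\rceil$ of the numbers $y_{2l-1}$ exceed $E_{11}$. The $r$th of them exceeds it by at most $4r\varepsilon/m$. Hence (5.3) gives

$$\sum_{l=1}^m|g(t_{2l-1})|\ge\frac m{4\varepsilon}\sum_{r=1}^{\lceil m/2\rceil}\frac1{r+\sqrt m/4}\ge\frac m{4\varepsilon}\ln\frac{m/2}{1+\sqrt m/4}\ge\frac{m\ln m}{8\varepsilon}.$$

The total variation of $g$ is thus at least

$$\sum_{l=1}^m|g(t_{2l-1})-g(t_{2l})|\ge\frac m\varepsilon\Bigl(\frac{\ln m}8-\frac1{18}\Bigr)\ge\frac{m\ln m}{10\varepsilon}.$$

For $n\ge34$ we have $m\ge0.45n\ge n^{3/4}$, so $m\ln m\ge\frac13n\ln n$. By Lemma 2.1(3) and (5.2),

$$\operatorname{cond}M\ge\frac45\cdot\frac2\pi\cdot\frac{n\ln n}{60\,\delta}\ge\frac{n\ln n}{120\,\delta}.\qquad∎$$

## 6. FIXED TOLERANCE

In Theorem 5.2 the tolerance must decrease, though slowly, as $m$ grows. This leaves room for a bound on $\chi_\delta$ that depends on $\delta$ alone. We now exclude such a bound for small $\delta$, using the pair (4.3) with $\beta<1$.

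The proof follows a vector through spectral projectors on finer and finer scales. Its growth is certified by an indefinite quadratic form, a device taken from the stability theory of hyperbolic systems [9].

**THEOREM 6.1.** *For each $\alpha\in(0,1)$ there are $\delta,c>0$ with the following property. For every $m=2^p$, $p\ge1$, there is a pair $(A_0,B_0)$ of order $2m$, with $A_0$ orthogonal, $B_0$ positive definite and $\operatorname{cond}B_0\le16^m$, such that for every symmetric $E$ with $\|E\|\le\delta$:*

(1) *every real unit eigenvector $x$ of $(A_0+E,B_0)$ satisfies $|x^T(A_0+E)x|\ge c$;*

(2) *every $M$ that diagonalizes $(A_0+E,B_0)$ satisfies $\operatorname{cond}M\ge c\,m^\alpha$.*

*Proof.* Fix $\beta\in(\alpha,1)$ and take the pair (4.3). Replace $\gamma$ by the sum of the corresponding infinite series. Lemmas 4.1 and 4.2(1) remain valid, and $\gamma$ no longer depends on $m$. Put

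$$c_1=\gamma^{-1}\min(2^\beta-2^\alpha,\ 2^\alpha-1),\qquad \omega=224\gamma^2\delta.$$

Choose $\delta>0$ so small that

$$\omega\le\tfrac12,\qquad 288\gamma^4\omega\le\tfrac14c_1. \tag{6.1}$$

*Spectral projectors.* Since $7\gamma\delta\le\frac12$, at all points of Lemma 4.2(1) the perturbed resolvent exists and satisfies

$$\|G(z)\|\le14\gamma,\qquad \|G(z)-G_0(z)\|\le98\gamma^2\delta. \tag{6.2}$$

For a dyadic interval $J=\{k+1,\dots,l\}$, let $\Gamma_J$ be the mean of $G$ on the circle $|z|=2\cdot4^k$ minus its mean on $|z|=2\cdot4^l$. By (2.1),

$$\Gamma_J=\sum_r\frac{x_rx_r^T}{\lambda_r},\qquad \hat Q_J:=\hat A\Gamma_J=\sum_rB_0x_rx_r^T,$$

where both sums run over the indices with $2\cdot4^k<|\lambda_r|<2\cdot4^l$. Thus $\hat Q_H\hat Q_J=\hat Q_H$ for $H\subseteq J$.

Write $Q_J$ for this projector when $E=0$. By (4.4),

$$Q_J=\operatorname{diag}(Y^{-1}\Pi_JY,\ Y\Pi_JY^{-1}),\qquad \Pi_J=P_k-P_l.$$

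From (4.2) and (6.2) we get

$$\|Q_J\|\le4\gamma,\qquad \|\hat Q_J-Q_J\|\le2(14\gamma\delta+98\gamma^2\delta)\le\omega. \tag{6.3}$$

Since $Q_{J_0}=I$, the projector $I-\hat Q_{J_0}$ has norm less than one and is therefore zero. So all perturbed eigenvalues satisfy $2<|\lambda_r|<2\cdot4^m$.

*Quadratic forms.* Write $y\in\mathbb R^{2m}$ as $y=(Y^{-1}\xi,\,Y\zeta)$, and define $q_J=q_J^+-q_J^-$ by

$$q_J^+(y)=|J|^{-\beta}(u_J^T\xi)^2,$$

$$q_J^-(y)=|J|^\beta(u_J^T\zeta)^2+\sum_{H\subseteq J,\ |H|\ge2}\bigl(|H|^{-\beta}(h_H^T\xi)^2+|H|^\beta(h_H^T\zeta)^2\bigr),$$

where $H$ runs over dyadic intervals. These forms depend only on $\Pi_J\xi$ and $\Pi_J\zeta$, so $q_J(Q_Jy)=q_J(y)$.

Expand $\Pi_J\xi$ and $\Pi_J\zeta$ in $u_J$ and the $h_H$ with $H\subseteq J$. The vectors $Y^{\pm1}u_J$ are orthogonal to these $h_H$. Hence (4.1) gives

$$\gamma^{-1}\bigl(q_J^+(y)+q_J^-(y)\bigr)\le\|Q_Jy\|^2\le\gamma\bigl(q_J^+(y)+q_J^-(y)\bigr). \tag{6.4}$$

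In particular, by (6.3), the symmetric matrix of $q_J$ has norm at most $16\gamma^3$.

Let $J'$ and $J''$ be the halves of $J$. The vectors $u_{J'},u_{J''}$ and $u_J,h_J$ are orthonormal bases of the same plane. It follows that

$$q_{J'}^++q_{J''}^+\ge2^\beta q_J^+,\qquad q_{J'}^-+q_{J''}^-\le q_J^-.$$

Together with (6.4), this gives for every $y$

$$q_{J'}(y)+q_{J''}(y)\ge2^\alpha q_J(y)+c_1\|Q_Jy\|^2. \tag{6.5}$$

*Growth under the perturbed projectors.* Put $y_J=\hat Q_Jv_0$. Then $y_J=\hat Q_Jy_J$ and $y_{J'}=\hat Q_{J'}y_J$. By (6.3),

$$\|Q_Jy_J\|\ge\tfrac12\|y_J\|,\qquad \|y_{J'}-Q_{J'}y_J\|\le\omega\|y_J\|.$$

Since $q_{J'}(Q_{J'}y_J)=q_{J'}(y_J)$, we obtain

$$|q_{J'}(y_{J'})-q_{J'}(y_J)|\le16\gamma^3\omega(8\gamma+\omega)\|y_J\|^2\le144\gamma^4\omega\|y_J\|^2.$$

The same holds for $J''$. By (6.1), the last term of (6.5) absorbs both errors, and so

$$q_{J'}(y_{J'})+q_{J''}(y_{J''})\ge2^\alpha q_J(y_J).$$

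Now $y_{J_0}=v_0$, for which $\xi=m^{\beta/2}h_0$ and $\zeta=0$. Hence $q_{J_0}(y_{J_0})=1$. After $p$ halvings we arrive at

$$m^\alpha\le\sum_{j=1}^mq_{\{j\}}(y_{\{j\}})\le16\gamma^3\sum_{j=1}^m\|y_{\{j\}}\|^2. \tag{6.6}$$

*Conclusion.* Let $U_j$ be the matrix whose columns are the vectors $|\lambda_r|^{-1/2}x_r$ with $\frac124^j<|\lambda_r|<2\cdot4^j$. Then $W=\sum_jU_jU_j^T$. By (2.1) and (6.2),

$$U_jU_j^T\le\tfrac52\operatorname{Im}G(4^ji)\le35\gamma I.$$

So $\|x_r\|^2\le35\gamma|\lambda_r|=35\gamma|x_r^T\hat Ax_r|$. Every real eigenvector is a multiple of a column of some admissible $X$, and (1) follows.

Finally, $y_{\{j\}}=\hat AU_jS_jU_j^Tv_0$ with a diagonal sign matrix $S_j$. Since $\|\hat A\|\le2$, this gives $\|y_{\{j\}}\|^2\le140\gamma\|U_j^Tv_0\|^2$. Inserting this in (6.6), we find

$$m^\alpha\le2240\gamma^4\,v_0^TWv_0.$$

As $\|\hat A^{-1}\|\le2$, Lemma 2.1(1) proves (2). Both assertions hold with $c=1/(4480\gamma^4)$. ∎

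For $\kappa\ge256$, take the largest power of two $m$ with $16^m\le\kappa$. Then $m>\frac18\log_2\kappa$, and (1.4) follows.

**REMARK 6.2.** In [4] the sensitivity of a simple eigenvalue with unit eigenvector $x$ is measured by

$$s(A,B,\lambda)=\Bigl(\frac{\|A\|^2+\|B\|^2}{(x^TAx)^2+(x^TBx)^2}\Bigr)^{1/2}.$$

Scale $B_0$ to norm one. By Theorem 6.1(1), all these numbers are at most $\sqrt5/c$, for every $m$ and every admissible $E$. So uniformly well-conditioned eigenvalues do not guarantee a uniformly well-conditioned diagonalizing congruence, even when a small fixed backward error in $A$ is allowed.

For fixed $\delta$ and $\kappa\to\infty$, the exact order of $K(\delta,\kappa)$ is not determined here. It is at most $\log\kappa$ by Theorem 3.2, and by Theorem 6.1 the exponent of $\log\kappa$ in the lower bound tends to one as $\delta\to0$.
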